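# Accelerated Parallel Tempering without Local Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Parallel Tempering (APT) exchanges states between annealing distributions along learned transports. Its round trip rate has been computed under the assumption that local MCMC moves fully decorrelate the swap weights. We ask what remains when these moves are switched off. For any accelerators and any local moves, including none, we bound the inverse round trip rate by a sum of resistances, one per swap. The same sum controls the Monte Carlo error. For diffusion accelerators on a torus, we then identify the limiting round trip rate without local exploration as the solution of a transport problem. It is at least $(2+2\Lambda+\mathcal E)^{-1}$, where $\Lambda$ is the global barrier and $\mathcal E$ is the squared $L^2$ error of the learned drift, and the coefficient of $\mathcal E$ is optimal. With an exact drift, ideal local exploration gives the *lowest* possible limiting rate. Deterministic flows with the same barrier can be exponentially slower.

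## 1 Introduction

Consider sampling from a multimodal distribution $\pi$ known up to a constant. Parallel Tempering (PT) links $\pi$ to a tractable reference $\eta$ through distributions $\eta=\pi^0,\dots,\pi^N=\pi$, and alternates local MCMC moves at each level with swaps between neighbouring levels (Geyer, 1991). *Accelerated Parallel Tempering* (APT) makes swaps more likely to be accepted by first carrying both states along a normalising flow or a diffusion (Ballard & Jarzynski, 2009; Zhang et al., 2026).

Both algorithms are tuned and compared through their round trip rate, which tends to $(2+2\Lambda)^{-1}$ for a global barrier $\Lambda$ (Syed et al., 2022; Zhang et al., 2026). This formula rests on *efficient local exploration* (ELE), the assumption that local moves make successive swap weights independent. Classical PT needs local moves, because its swaps only permute the states. An accelerated swap also moves them. So can the accelerators replace local exploration altogether, and if they are imperfect, at what price?

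We show that stochastic accelerators can, at a price linear in their squared error.

- On any state space and for any $N$, a $\chi^2$ correction turns the ELE formula into a lower bound valid for all local moves (Theorem 1). It also yields a finite-time error bound (Theorem 2).
- For diffusion accelerators on a torus, we find the exact limit of the round trip rate without local exploration (Theorem 3). We bound it in terms of the drift error or the score matching loss.
- In one example with barrier of order $a$, the rate is of order $a^{-1}$ under ELE. Without exploration it is of order $a^{-2}$ for diffusions and at most of order $e^{-ca^2}$ for flows (Proposition 2).

The closest prior works are He et al. (2025), who remark without analysis that stochastic swaps make local moves optional, and Yu et al. (2026). The latter prove uniform ergodicity of a trajectory-valued variant under bounded weights, but compute its rate with the ELE formula. Surjanovic et al. (2024) obtain convergence rates under ELE and describe $\Lambda$ informally as a resistance. Spectral gap bounds (Woodard et al., 2009; Son, 2026; Rudzis, 2026) avoid ELE but concern the classical swap. Chen et al. (2026) analyse a Metropolis correction of one complete diffusion path, and Guo et al. (2025) control annealed Langevin dynamics by the Wasserstein action, which corresponds to our $\mathcal E$ when no drift is learned.

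The idea that backtracking stops local errors from compounding is due to Sinclair & Jerrum (1989). Rohatgi et al. (2026) and Jeon & Tao (2026) develop it for a single walker guided by an imperfect verifier. To our knowledge, ours are the first quantitative guarantees for APT that assume nothing about the mixing of its local moves.

## 2 Accelerated Parallel Tempering

Let $\pi^0,\dots,\pi^N$ be distributions on a standard Borel space, and let $\boldsymbol\pi=\pi^0\otimes\cdots\otimes\pi^N$. We write $\mu[f]$ for $\int f\,d\mu$.

For $1\le n\le N$, the forward and backward accelerators define mutually absolutely continuous laws $\mathbb P^{n-1}$ and $\mathbb Q^n$ on paths $\omega$ with endpoints $\omega_0,\omega_K$. Under $\mathbb P^{n-1}$ we have $\omega_0\sim\pi^{n-1}$, and under $\mathbb Q^n$ we have $\omega_K\sim\pi^n$. Put $w^n=d\mathbb Q^n/d\mathbb P^{n-1}$.

Given states $(x,y)$ at levels $(n-1,n)$, the $n$-th swap independently draws $\omega\sim\mathbb P^{n-1}(\cdot\mid\omega_0=x)$ and $\omega'\sim\mathbb Q^n(\cdot\mid\omega'_K=y)$. It replaces $(x,y)$ by $(\omega'_0,\omega_K)$ with probability $\alpha^n=\min\{1,w^n(\omega)/w^n(\omega')\}$. At stationarity, the accepted pairs of paths have the measure
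$$\mathbb A^n=\alpha^n\cdot(\mathbb P^{n-1}\otimes\mathbb Q^n)=(\mathbb P^{n-1}\otimes\mathbb Q^n)\wedge(\mathbb Q^n\otimes\mathbb P^{n-1}).$$
Its mass is $1-r_n$, where $r_n$ is the rejection rate. It is symmetric in $(\omega,\omega')$, so the swap is reversible.

Iteration $t$ first applies $\pi^n$-invariant local kernels $L^n$ independently to the components of $\mathbf X_{t-1}$, giving $\mathbf Y_t$. It then attempts the swaps with $n\equiv t \pmod 2$, giving $\mathbf X_t$. The kernel $L^0$ is always an independent draw from $\eta$. We call APT *exploration-free* if $L^n$ is the identity for all $n\ge1$. Throughout, $\mathbf X_0\sim\boldsymbol\pi$.

**Round trips.** Each level holds one *replica*, and an accepted swap exchanges the levels of its two replicas. Let $R_T$ count the journeys from level $0$ to level $N$ and back completed by time $T$, and let $\tau=\lim_T\mathbb E[R_T]/T$. Under ELE, for instance when every $L^n$ draws independently from $\pi^n$, Zhang et al. (2026, Proposition 2) show that
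$$\tau=\Big(2+2\sum_{n=1}^N\frac{r_n}{1-r_n}\Big)^{-1}.\tag{1}$$

## 3 Swap Resistance

A low rejection rate does not guarantee communication, because the states delivered by one swap may be those that the next swap refuses. We therefore ask each swap to carry entire distributions.

Call a probability law $\Gamma^n\ll\mathbb A^n$ *balanced* if both $(\omega_0,\omega'_K)$ and $(\omega'_0,\omega_K)$ have law $\pi^{n-1}\otimes\pi^n$ under it. With $\bar{\mathbb A}^n=\mathbb A^n/(1-r_n)$, define the *resistances*
$$\rho_n:=\Gamma^n\Big[\frac{d\Gamma^n}{d\mathbb A^n}\Big]-1=\frac{r_n+\chi^2(\Gamma^n\,\|\,\bar{\mathbb A}^n)}{1-r_n},\qquad \rho:=\sum_{n=1}^N\rho_n .$$
The laws $\Gamma^n$ appear only in the analysis. Theorem 1 shows that resistances add along the ladder; the proof is in Appendix B.1.

**Theorem 1.** *For any accelerators, any local kernels and any balanced $\Gamma^1,\dots,\Gamma^N$,*
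$$\tau\ge(2+2\rho)^{-1}.$$

If rejection probabilities do not depend on the current states, then $\bar{\mathbb A}^n$ is balanced and the bound coincides with (1). In general, call a path law $\mathbb M^n$ a *bridge* if $\omega_0\sim\pi^{n-1}$ and $\omega_K\sim\pi^n$ under it. For a bridge $\mathbb M^n\ll\mathbb P^{n-1}$, the law $\Gamma^n=\mathbb M^n\otimes\mathbb M^n$ is balanced. Since $1/\min\{s,t\}\le 1/s+1/t$, it satisfies
$$1+\rho_n\le2\,\big(1+\chi^2(\mathbb M^n\|\mathbb P^{n-1})\big)\big(1+\chi^2(\mathbb M^n\|\mathbb Q^n)\big).\tag{2}$$
Thus bounded error per swap gives $\tau\ge c/N$. The factors in (2) are never multiplied across levels.

**Expectation estimators.** Without ELE, round trips need not deliver independent samples, so we also bound the error directly. For even $T$, let
$$\hat\pi_T[f]=\frac1T\sum_{1\le t\le T,\ t\equiv N \ (\mathrm{mod}\ 2)}\big(f(Y_t^N)+f(X_t^N)\big).$$
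When $L^N$ is the identity, this is the ordinary average of $T$ consecutive target states. The next result is proved in Appendix B.2.

**Theorem 2.** *Suppose $\Gamma^n=\mathbb M^n\otimes\mathbb M^n$ for bridges $\mathbb M^n$, and the local kernels are reversible, as they are in exploration-free APT. For every $f$ with values in $[0,1]$,*
$$\mathbb E\big[(\hat\pi_T[f]-\pi[f])^2\big]^{1/2}\le\sqrt{\frac{1+6\rho}{T}}+\frac{\sqrt N}{T}.$$

## 4 Analysis of Exploration-Free APT

In this section the state space is a flat $d$-dimensional torus. Let $\pi^\beta$ be positive probability densities and $b_\beta$ vector fields, both smooth in $(\beta,x)$ for $\beta\in[0,1]$. Fix $\sigma>0$ and $K\ge1$. Take $\pi^n=\pi^{\beta_n}$, where $0=\beta_0<\dots<\beta_N=1$ and the spacings $\delta_n=\beta_n-\beta_{n-1}$ satisfy $\max_n\delta_n=O(1/N)$.

We use the Euler–Maruyama accelerators of Controlled Monte Carlo Diffusions (Vargas et al., 2024; Zhang et al., 2026, Appendix D.2). With $\epsilon=\delta_n/K$, $s_k=\beta_{n-1}+k\epsilon$ and independent standard Gaussian vectors $\xi_k,\xi'_k$, they are
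$$\begin{aligned}x_k&=x_{k-1}+\epsilon\,(\sigma^2\nabla\log\pi+b)(s_{k-1},x_{k-1})+\sigma\sqrt{2\epsilon}\,\xi_k,\\ x_{k-1}&=x_k+\epsilon\,(\sigma^2\nabla\log\pi-b)(s_k,x_k)+\sigma\sqrt{2\epsilon}\,\xi'_k.\end{aligned}\tag{3}$$
A path records its increments in $\mathbb R^d$, so $w^n$ involves ordinary Gaussian densities. Define
$$G_\beta(x,\xi)=\partial_\beta\log\pi^\beta(x)+b_\beta(x)\cdot\nabla\log\pi^\beta(x)+\frac1K\sum_{k=1}^K\xi_k^\top\nabla b_\beta(x)\,\xi_k,$$
$$\lambda_\beta(x)=\tfrac12\mathbb E\,|G_\beta(x,\xi)-G_\beta(X',\xi')|,\qquad\Lambda=\int_0^1\pi^\beta[\lambda_\beta]\,d\beta,$$
where $X'\sim\pi^\beta$ is independent of the noise. Lemma 3 gives $\sum_nr_n\to\Lambda$, so $\Lambda$ is the global barrier and (1) tends to $(2+2\Lambda)^{-1}$.

**Asymptotic scaling with the number of chains.** Let $j$ be a $C^1$ function of $(\beta,x)$, and let $m$ be a continuous vector field that is $C^1$ in $x$. Call $(j,m)$ a *current* if
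$$\partial_\beta(\pi j)+\nabla\cdot\big(\pi(jb+m)\big)=0.\tag{4}$$
Its *mass* $\pi^\beta[j_\beta]$ does not depend on $\beta$. Its energy is
$$\mathcal R(j,m)=\pi^0[j_0^2]+\pi^1[j_1^2]+\int_0^1\pi^\beta\Big[2\lambda j^2+\sigma^2|\nabla j|^2+\frac{|m|^2}{\sigma^2}\Big]d\beta .$$
Our main result, proved in Appendix B.4, replaces the barrier by a transport problem in the style of Benamou & Brenier (2000).

**Theorem 3.** *As $N\to\infty$, the round trip rate of exploration-free APT converges to a limit $\bar\tau>0$, and*
$$1/\bar\tau=\min\{\mathcal R(j,m):(j,m)\text{ is a current of mass }1\}.$$

The function $j$ describes where the net flow of replicas passes, and $m$ is the transport that $b$ fails to supply. The accelerator noise supplies it at cost $|m|^2/\sigma^2$.

**The price of an imperfect drift.** Call a smooth field $b^*$ *exact* if $\partial_\beta\pi+\nabla\cdot(\pi b^*)=0$. One exists, for example $\pi^{-1}\nabla(-\Delta)^{-1}\partial_\beta\pi$. For any exact $b^*$, put
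$$\mathcal E=\frac1{\sigma^2}\int_0^1\pi^\beta\big[|b_\beta-b^*_\beta|^2\big]\,d\beta .$$
The following is proved in Appendix B.5.

**Corollary 1.**

*(a) Without exploration, $1/\bar\tau\le2+2\Lambda+\mathcal E$.*

*(b) For arbitrary local kernels, which may depend on $N$, $\limsup_N1/\tau\le2+2\Lambda+2\mathcal E$.*

*(c) If $b$ is exact, then $\bar\tau>(2+2\Lambda)^{-1}$ unless $\lambda_\beta$ is constant in $x$ for every $\beta$.*

ELE is usually read as an optimistic idealisation. For an exact drift, (b) shows that it is asymptotically the worst case over all local kernels. By (c), removing exploration then raises the rate whenever $\lambda_\beta$ varies with $x$, because replicas cross preferentially where rejections are rare.

## 5 Design Space without Local Exploration

### 5.1 Normalising Flow Accelerated PT

Suppose the accelerators are deterministic maps $T^n$ and their inverses. Let $\mu$ be the image of $\eta$ under $T^N\circ\cdots\circ T^1$. Appendix A proves the following.

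**Proposition 1.** *Without exploration, $\tau\le\frac12(1-\|\mu-\pi\|_{\mathrm{TV}})$, whatever the intermediate distributions.*

Flows therefore need local exploration unless their composition already overlaps the target.

### 5.2 Controlled Monte Carlo Diffusions Accelerated PT

The linear price does not require a fine ladder. Consider the continuous-time version of (3), on $\mathbb R^d$ or a torus, with Lipschitz drifts. Suppose the forward and backward path laws coincide when $b$ is replaced by some $b^*$, and that
$$\mathcal E_\infty=\frac1{\sigma^2}\int_0^1\sup_x|b_\beta-b_\beta^*|^2\,d\beta\in(0,\infty).$$

**Corollary 2.** *Take $N=\lceil\mathcal E_\infty\rceil$ and a schedule that splits this integral evenly. Then $\tau\ge(2+9N)^{-1}$ for any local kernels, and Theorem 2 holds with $\rho\le9N/2$.*

The proof is in Appendix B.5. Dimension and multimodality enter only through $\mathcal E_\infty$. This quantity can be large if mode weights change along the path, since an exact drift must then move mass across regions of low density (Máté & Fleuret, 2023).

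### 5.3 Diffusion Accelerated PT

The torus analogue of Diff-APT takes $b=\sigma^2\nabla\log\pi^\beta$, so that the backward accelerator only adds noise. Here $\pi^\beta$ is a learned approximation to the noised target $p^\beta$, which solves $\partial_\beta p=-\sigma^2\Delta p$ with $p^1=\pi$.

**Corollary 3.** *If $p^\beta\le B\pi^\beta$ for all $\beta$, then without exploration*
$$1/\bar\tau\le1+B+2B^2\Lambda+2B\sigma^2\int_0^1p^\beta\big[|\nabla\log p^\beta-\nabla\log\pi^\beta|^2\big]\,d\beta .$$

The last integral is the score matching loss. The proof is in Appendix B.5.

## 6 Comparison of Acceleration Methods

One family separates the regimes. On a circle of radius $a$, parametrised by arc length, let
$$\pi^\beta(x)=\nu(x-a\beta),\qquad\nu(z)\propto\exp\big(a^2\cos(z/a)\big).$$
This is a nearly standard Gaussian bump that travels a distance $a$. Take $\sigma=1$ and the untrained drift $b=0$. The field $b^*=a$ is exact and gives $\mathcal E=\mathcal E_\infty=a^2$. Appendix B.6 proves the following.

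**Proposition 2.** *The accelerators (3) and the identity flow have the same barrier $\Lambda=\Theta(a)$. There are constants $c,C>0$ such that, as $a\to\infty$, the round trip rates are as follows.*

| Accelerator | Local exploration | Chains | Round trip rate |
|---|---|---|---|
| Either | ELE | $N\to\infty$ | $\Theta(a^{-1})$ |
| Diffusion (3) | None | $N\to\infty$ | $(1+o(1))\,a^{-2}$ |
| Identity flow | None | Any $N$ | $\le Ce^{-ca^2}$ |
| Continuous-time diffusion | Any | $N=1$ | $\le Ce^{-ca^2}$ |

The second row shows that the coefficient of $\mathcal E$ in Corollary 1(a) cannot be lowered. The last row is the same diffusion used as a single proposal. By Corollary 2, cutting it into $\lceil a^2\rceil$ swaps already raises its rate from exponentially small to order $a^{-2}$.

## 7 Conclusion

Stochastic accelerators can take over the role of local exploration, and their squared error then adds to the barrier. Deterministic flows cannot, and rejection rates alone do not reveal the difference.

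Some limitations remain. Our results concern the stationary chain and do not bound burn-in. Theorems 1 and 2 hold on general spaces, but the exact limit is proved only for smooth data on a torus. We also do not know whether the coefficient $2$ of $\mathcal E$ in Corollary 1(b) can be lowered to $1$.

## Appendix A: Further Details on Round Trips

At each odd $t$, the replica at level $0$ enters swap $1$ and begins an *excursion*. The excursion ends when a swap attempt first leaves that replica at level $0$ (failure) or level $N$ (success). Let $q$ be the probability of success.

A replica completes exactly one round trip between consecutive successes. Hence $R_T$ differs by at most $2(N+1)$ from the number of successful excursions begun by time $T$, and
$$\tau=q/2.$$

A *slot* is a triple $(t,n,i)$ with $t\equiv n \pmod 2$, where $i=0$ or $1$ marks the lower or upper replica entering swap $n$. Extend the process to $t\in\mathbb Z$ so that it is stationary under $t\mapsto t+2$. The next lemma is an instance of the mass transport principle (Lyons & Peres, 2016).

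**Lemma 1.** *Let $\Phi(t,n,i)\ge0$ be jointly stationary with the process. The expected sum of $\Phi$ over the slots of one excursion is at most $\sum_{n=1}^N\sum_{i=0}^1\mathbb E\,\Phi(n,n,i)$. In particular, an excursion has expected length at most $2N$.*

*Proof.* Fix $(n,i)$ and consider the excursion begun at time $1$. By stationarity, the expected contribution of slot $(n+2k,n,i)$ equals
$$\mathbb E\big[\Phi(n,n,i);\ \text{slot }(n,n,i)\text{ lies on the excursion begun at time }1-2k\big].$$
These events are disjoint for distinct $k$. Sum over $k$, $n$ and $i$. ∎

*Proof of Proposition 1.* The accepted maps and their inverses cancel along an excursion. A successful excursion begun at $x\sim\eta$ therefore ends at $T^N\circ\cdots\circ T^1(x)$. For a measurable set $E$, the probability of succeeding and ending outside $E$ is thus at most $\mu(E^c)$.

Now apply Lemma 1 with $\Phi(t,N,0)=\mathbf 1\{X_t^N\in E\}$ and $\Phi=0$ on all other slots. It bounds the probability of succeeding and ending in $E$ by $\pi(E)$. So $q\le\pi(E)+\mu(E^c)$, and we minimise over $E$. ∎

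## Appendix B: Theoretical Analysis

We use the resolvent approximation of Kipnis & Varadhan (1986) in the following form.

**Lemma 2.** *Let $S$ be a self-adjoint contraction on a real Hilbert space, and put $\mathcal D(g)=\|g\|^2-\|Sg\|^2$. Suppose $\langle F,g\rangle^2\le C\langle g,(I-S)g\rangle$ for all $g$. Then there are $g_\varepsilon$ with $(I-S)g_\varepsilon\to F$ as $\varepsilon\downarrow0$ and $\mathcal D(g_\varepsilon)\le2C-\|F\|^2$. Moreover, for all $u$,*
$$\langle F,(I+S)u\rangle^2\le(2C-\|F\|^2)\,\mathcal D(u).$$

*Proof.* Let $\mu_F$ be the spectral measure of $F$, and let $g_\varepsilon=(1+\varepsilon-S)^{-1}F$. Since $\langle g_\varepsilon,(I-S)g_\varepsilon\rangle\le\langle F,g_\varepsilon\rangle$, the hypothesis gives $\langle F,g_\varepsilon\rangle\le C$. Monotone convergence yields $\int(1-s)^{-1}d\mu_F\le C$. So $\mu_F$ has no atom at $1$, which gives $(I-S)g_\varepsilon\to F$, and
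$$\mathcal D(g_\varepsilon)\le\int\frac{1+s}{1-s}\,d\mu_F\le2C-\|F\|^2.$$
Finally, $\langle(I-S)g_\varepsilon,(I+S)u\rangle=\langle g_\varepsilon,(I-S^2)u\rangle$. Apply Cauchy–Schwarz for $\mathcal D$ and let $\varepsilon\downarrow0$. ∎

### B.1 Proof of Theorem 1

The argument is a version of Thomson's principle (Lyons & Peres, 2016); see Gaudillière & Landim (2014) for variational principles without reversibility. Assume $\rho<\infty$.

**Hitting probabilities.** The swaps within an iteration act independently on disjoint pairs. When considering swap $n$, we may therefore perform it last.

For $i\in\{0,1\}$, let $u_n^i(\mathbf x)$ be the probability that the replica at level $n-1+i$ reaches level $N$ before level $0$, given the configuration $\mathbf x$ just after swap $n$. Thus $u_1^0=0$ and $u_N^1=1$.

Let $S_n$ be the Markov operator of swap $n$ on pairs $(\mathbf x,i)$, where $i$ flips on acceptance. It is self-adjoint on $L^2(\boldsymbol\pi)\oplus L^2(\boldsymbol\pi)$ because $\mathbb A^n$ is symmetric. Then $v_n=S_nu_n$ gives the success probabilities just before the swap, and $q=\boldsymbol\pi[v_1^0]$.

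For $1\le n<N$, the Markov property expresses $u_n^1$ as the image of $v_{n+1}^0$ under a $\boldsymbol\pi$-preserving Markov operator. This operator consists of the local moves and the other swaps of the next iteration. In the same way, $u_{n+1}^0$ is an image of $v_n^1$. Therefore
$$\boldsymbol\pi[u_n^1]=\boldsymbol\pi[v_{n+1}^0],\quad\boldsymbol\pi[u_{n+1}^0]=\boldsymbol\pi[v_n^1],\quad\|u_n^1\|\le\|v_{n+1}^0\|,\quad\|u_{n+1}^0\|\le\|v_n^1\|.\tag{5}$$

**Two telescoping sums.** Since $S_n$ preserves means, $\boldsymbol\pi[v_n^0-u_n^0]=\boldsymbol\pi[u_n^1-v_n^1]$. By (5) this number does not depend on $n$, so it equals $q$. In particular, $\boldsymbol\pi[v_N^1]=1-q$.

Put $\mathcal D_n=\|u_n\|^2-\|v_n\|^2$, and let $F$ be the pair of constants $(-1,1)$. Telescoping with (5) and applying Jensen's inequality gives
$$\sum_n\mathcal D_n\le1-\|v_1^0\|^2-\|v_N^1\|^2\le2q(1-q),\qquad\sum_n\langle F,u_n+v_n\rangle=2(1-q).\tag{6}$$

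**One swap.** Let $\mathbf x$ and $\mathbf x'$ have entries $(\omega_0,\omega'_K)$ and $(\omega'_0,\omega_K)$ at levels $(n-1,n)$. Their other entries agree and are integrated against the stationary law. For $g=(g^0,g^1)$, symmetry of $\mathbb A^n$ and balance of $\Gamma^n$ give
$$\langle g,(I-S_n)g\rangle=\mathbb A^n\big[(g^1(\mathbf x')-g^0(\mathbf x))^2\big],\qquad\langle F,g\rangle=\Gamma^n\big[g^1(\mathbf x')-g^0(\mathbf x)\big].$$
By Cauchy–Schwarz, Lemma 2 applies with $C=1+\rho_n$. As $\|F\|^2=2$, we get $\langle F,u_n+v_n\rangle^2\le2\rho_n\mathcal D_n$.

Combining this with (6) and Cauchy–Schwarz over $n$ gives $4(1-q)^2\le4\rho\,q(1-q)$. Hence $q\ge(1+\rho)^{-1}$. ∎

### B.2 Proof of Theorem 2

We use a forward–backward martingale decomposition (Lyons & Zheng, 1988). Assume $\rho<\infty$. Set $f_N=f-\pi[f]$, and for $n=N,\dots,1$ define
$$\tilde f_{n-1}(x)=\mathbb M^n[f_n(\omega_K)\mid\omega_0=x],\qquad f_{n-1}=L^{n-1}\tilde f_{n-1}.$$
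These functions are centred and take values in a common interval of length $1$, and $f_0=0$. The nonnegative decrements $\kappa_n=\|f_n\|^2-\|\tilde f_{n-1}\|^2$ and $\kappa'_n=\|\tilde f_n\|^2-\|f_n\|^2$ together sum to $\|f_N\|^2\le1/4$. Put $F_n(\mathbf x)=f_n(x^n)-\tilde f_{n-1}(x^{n-1})$.

**One swap.** Let $S$ be the swap operator on $L^2(\pi^{n-1}\otimes\pi^n)$. Write
$$\Gamma=\Gamma^n,\quad H=d\Gamma/d\mathbb A^n,\quad z=(\omega_0,\omega'_K),\quad z'=(\omega'_0,\omega_K),\quad U=f_n(\omega_K)-f_n(\omega'_K).$$
Independence of $\omega$ and $\omega'$ gives $\langle F_n,g\rangle=\Gamma[f_n(\omega_K)(g(z')-g(z))]$. Symmetrising in the two paths, this equals $\frac12\Gamma[U(g(z')-g(z))]$. Also $\langle g,(I-S)g\rangle=\frac12\mathbb A^n[(g(z')-g(z))^2]$. So Lemma 2 applies with $C=\frac12\Gamma[U^2H]$. Since $\Gamma[U^2]=2\|f_n\|^2$,
$$2C-\|F_n\|^2=\kappa_n+\Gamma[U^2(H-1)].$$

Write $H-1=\psi+\zeta$, with $\psi=(H-1)^2/H$ and $\zeta=1-1/H$. Considering $H\ge1$ and $H<1$ separately shows that $|\zeta|\le\sqrt\psi+\psi$.

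The measure $H^{-1}\Gamma$ is at most $\mathbb A^n$, whose $z$-marginal is at most that of $\Gamma$. Hence $\Gamma[\zeta\mid z]\ge0$, and so $\Gamma[\psi]\le\Gamma[\psi+\zeta]=\rho_n$.

The variable $U_0=\tilde f_{n-1}(\omega_0)-f_n(\omega'_K)$ depends only on $z$. We have $|U|,|U_0|\le1$ and $\Gamma[(U-U_0)^2]=\kappa_n$, and also $|U^2-U_0^2|\le\min\{1,2|U-U_0|\}$. Therefore
$$\Gamma[U^2(H-1)]\le\Gamma[\psi]+\Gamma[U_0^2\zeta]+\Gamma\big[|U^2-U_0^2|\,|\zeta|\big]\le\rho_n+2\sqrt{\kappa_n\rho_n}+\rho_n .$$
It follows that $2C-\|F_n\|^2\le2\kappa_n+3\rho_n$.

Take $g=g_\varepsilon$ from Lemma 2 and $t\equiv n$. Up to an error that vanishes in $L^2$ as $\varepsilon\downarrow0$,
$$F_n(\mathbf Y_t)+F_n(\mathbf X_t)=\big[g(\mathbf X_t)-Sg(\mathbf Y_t)\big]+\big[g(\mathbf Y_t)-Sg(\mathbf X_t)\big].\tag{7}$$
The first bracket is a martingale difference along $\mathbf Y_1,\mathbf X_1,\mathbf Y_2,\dots$. By reversibility of $S$, the second is a martingale difference along the reversed sequence. Each has variance $\mathcal D(g)\le2\kappa_n+3\rho_n$.

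**Summation.** Sum the left side of (7) over $t\le T$ and $n\equiv t$. The terms at level $N$ give $T(\hat\pi_T[f]-\pi[f])$. At a level $n<N$, pair the terms in $X_t^n$ and $Y_{t+1}^n$ to obtain
$$L^n\tilde f_n(X_t^n)-\tilde f_n(Y_{t+1}^n)\quad(t\equiv n),\qquad L^n\tilde f_n(Y_{t+1}^n)-\tilde f_n(X_t^n)\quad(t\not\equiv n).$$
The first is a forward martingale difference. The second is a backward one, by reversibility of $L^n$. Each has variance $\kappa'_n$. The unpaired terms, in $\mathbf Y_1$ and $\mathbf X_T$, form two sums of $N$ independent centred variables, each sum having norm at most $\sqrt N/2$.

The forward differences are mutually orthogonal. At different steps this is the martingale property, and within a step they involve independent coordinates. Their total therefore has variance at most $\frac T2(\frac12+3\rho)$. The same holds for the backward differences. Letting $\varepsilon\downarrow0$,
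$$T\,\|\hat\pi_T[f]-\pi[f]\|_{L^2}\le2\sqrt{\tfrac T2\big(\tfrac12+3\rho\big)}+\sqrt N.\qquad∎$$

### B.3 Expansion of the Weights

Here and in B.4 and B.5, constants may depend on $\pi,b,b^*,\sigma,K$ and the bound on $N\max_n\delta_n$. Error terms are uniform in $n$ and in the states. Yu et al. (2026) derive an analogous expansion for guided diffusions.

**Lemma 3.** *Write $\delta=\delta_n$. Along either accelerator in (3), started at $x$ and driven by $\xi$,*
$$\log w^n=\delta\,G_{\beta_n}(x,\xi)+O\big(\delta^{3/2}(1+|\xi|^3)\big),\qquad|\log w^n|\le C\sqrt\delta\,(1+|\xi|).$$
*Consequently, a swap from $(x,y)$ is rejected with probability $\delta\,\gamma_{\beta_n}(x,y)+O(\delta^{3/2})$, where*
$$\gamma_\beta(x,y)=\mathbb E\big(G_\beta(y,\xi')-G_\beta(x,\xi)\big)_+ ,$$
*and $\sum_nr_n\to\Lambda$.*

*Proof.* Consider one step from $(s,x)$ to $(s+\epsilon,x+h)$. Put $A=(\sigma^2\nabla\log\pi+b)(s,x)$ and $A'=(\sigma^2\nabla\log\pi-b)(s+\epsilon,x+h)$. The step contributes exactly
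$$\log\frac{\pi^{s+\epsilon}(x+h)}{\pi^s(x)}-\frac{h\cdot(A+A')}{2\sigma^2}+\frac{\epsilon\,(|A|^2-|A'|^2)}{4\sigma^2}$$
to $\log w^n$. This is $O(\epsilon+|h|)$. In its Taylor expansion the terms $h\cdot\nabla\log\pi$ and $\frac12h^\top(\nabla^2\log\pi)h$ cancel, leaving
$$\epsilon\,(\partial_\beta\log\pi+b\cdot\nabla\log\pi)+\frac{h^\top(\nabla b)h}{2\sigma^2}+O\big((\sqrt\epsilon+|h|)^3\big).$$
Substitute $h=\pm\sigma\sqrt{2\epsilon}\,\xi_k+O(\epsilon)$ and sum over the $K$ steps.

The rejection probability follows from $\alpha^n=\exp\big(-(\log w^n(\omega')-\log w^n(\omega))_+\big)$. Symmetry gives $(\pi^\beta\otimes\pi^\beta)[\gamma_\beta]=\pi^\beta[\lambda_\beta]$, so $\sum_n r_n$ is a Riemann sum for $\Lambda$ up to $o(1)$. ∎

### B.4 Proof of Theorem 3

Define $\lambda^+_\beta(x)=\pi^\beta[\gamma_\beta(x,\cdot)]$ and $\lambda^-_\beta(x)=\pi^\beta[\gamma_\beta(\cdot,x)]$, which are Lipschitz in $(\beta,x)$. The function $\mathbb E\,G_\beta(x,\xi)=(\partial_\beta\pi+\nabla\cdot(\pi b))/\pi$ has mean zero under $\pi^\beta$. Hence
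$$\lambda^++\lambda^-=2\lambda,\qquad\pi\,(\lambda^--\lambda^+)=\partial_\beta\pi+\nabla\cdot(\pi b).\tag{8}$$

**Step 1: the limiting equations.** Let $D=\partial_\beta+b\cdot\nabla$ and $\mathcal Lu=\sigma^2\pi^{-1}\nabla\cdot(\pi\nabla u)$. With $J=u^+-u^-$, consider
$$(D+\mathcal L)u^+=\lambda^+J,\quad u_1^+=1,\qquad(-D+\mathcal L)u^-=-\lambda^-J,\quad u_0^-=0.\tag{9}$$
Given a continuous $u^-$, the Feynman–Kac formula gives a mild solution $u^+$ of the first equation. The map $u^-\mapsto u^+$ contracts the supremum norm by the factor $1-e^{-\sup\lambda^+}$. The second equation gives a contraction in the same way, so (9) has a continuous mild solution.

Each equation is uniformly parabolic in its own time direction, with smooth coefficients, constant data and a bounded right side. Such solutions are Hölder continuous, so the right sides are Hölder too. Schauder's theorem then gives $u^\pm\in C^{1,2}$ up to $\beta=0$ and $\beta=1$ (Ladyzhenskaya et al., 1968, Chapters III and IV).

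**Step 2: convergence of $q$.** Follow one excursion. When its replica is at level $n$ with state $x$, assign it the value $u^\pm_{\beta_n}(x)$. The sign starts as $+$ and flips at each rejection, so it is the direction of travel. The initial value has mean $\bar q:=\pi^0[J_0]$, and the final value is the indicator of success. There are no local moves, so the value changes only at swap attempts.

Suppose the replica has state $x$ and its partner in swap $n$ has state $y$. By Taylor's theorem, Lemma 3 and (9), the conditional mean increment of the value is $\delta_n\varphi^\pm_{\beta_n}(x,y)+o(1/N)$, where
$$\varphi^+(x,y)=\big(\lambda^+(x)-\gamma(x,y)\big)J(x),\qquad\varphi^-(x,y)=\big(\gamma(y,x)-\lambda^-(x)\big)J(x).$$
Both functions are uniformly continuous and have mean zero in $y\sim\pi^\beta$.

Let $\vartheta_k=O(1/N)$ denote $\delta_n\varphi^\pm$ at the $k$-th slot of the excursion, with $\vartheta_k=0$ after it ends. The expected length is at most $2N$, so optional stopping gives
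$$q=\bar q+\mathbb E\sum_k\vartheta_k+o(1).$$

Fix an integer $\ell$. Replacing each $\vartheta_k$ by $\ell^{-1}(\vartheta_k+\dots+\vartheta_{k+\ell-1})$ changes the sum by $O(\ell/N)$. For any slot with $2\ell<n\le N-2\ell$, let $\Phi$ be the absolute value of this average along the replica occupying the slot. On the remaining $O(\ell)$ slots, let $\Phi=C/N$. By Lemma 1,
$$\Big|\mathbb E\sum_k\vartheta_k\Big|\le\sum_{n,i}\mathbb E\,\Phi(n,n,i)+O(\ell/N).\tag{10}$$
The expectations on the right are stationary ones, with no conditioning on an excursion.

Consider an interior lower slot of swap $n$, with configuration $\mathbf Y\sim\boldsymbol\pi$. Follow the replicas at levels $n-1$ and $n,n+2,\dots,n+2\ell-2$ for $\ell$ iterations. With probability $1-O(\ell^2/N)$ none of them is rejected. In that case the first meets the replica from level $n+2k$ at swap $n+k$, for each $k<\ell$. Each state moves by $O(\ell/\sqrt N)$ in mean. Uniform continuity gives
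$$\mathbb E\,\Phi\le\mathbb E\,\Big|\frac1\ell\sum_{k=0}^{\ell-1}\delta_{n+k}\,\varphi^+_{\beta_{n+2k}}(Y^{n-1},Y^{n+2k})\Big|+o(1/N)\le\frac{C}{N\sqrt\ell}+o(1/N),$$
because the summands are independent and centred given $Y^{n-1}$. Upper slots are symmetric.

So (10) is at most $2C/\sqrt\ell+o(1)$. Letting $N\to\infty$ and then $\ell\to\infty$ shows that $q\to\bar q$, and hence $\bar\tau=\bar q/2$.

**Step 3: the variational formula.** Put $V=(u^++u^-)/2$ and $M=2\sigma^2\nabla V$. Adding the equations in (9) and using (8) shows that $(J,M)$ is a current, of mass $\bar q$. Subtracting them, and reading off the boundary data, gives
$$2DV=2\lambda J-\mathcal LJ,\qquad2V_0=J_0,\qquad2V_1=2-J_1.\tag{11}$$
For any current $(j,m)$, integration by parts with (4) and (11) yields
$$\frac d{d\beta}\pi^\beta[2jV]=\pi^\beta[2jDV+2m\cdot\nabla V]=\pi^\beta\Big[2\lambda jJ+\sigma^2\nabla j\cdot\nabla J+\frac{m\cdot M}{\sigma^2}\Big].$$
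Let $\langle\cdot,\cdot\rangle_{\mathcal R}$ be the bilinear form associated with $\mathcal R$. Integrating over $\beta$ and using the boundary values in (11),
$$\big\langle(j,m),(J,M)\big\rangle_{\mathcal R}=2\,\pi^1[j_1].\tag{12}$$
In particular, $\mathcal R(J,M)=2\bar q$.

For any current of mass $1$, Cauchy–Schwarz in (12) gives $4\le2\bar q\,\mathcal R(j,m)$. Such a current exists, namely $(1,b^*-b)$, so $\bar q>0$. Equality holds at $(J,M)/\bar q$. The minimum is therefore $2/\bar q=1/\bar\tau$. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 1(a).* The current $(1,b^*-b)$ has energy $2+2\Lambda+\mathcal E$. ∎

*Proof of Corollary 1(b).* Consider the diffusion with drift $\sigma^2\nabla\log\pi+b^*$ and noise $\sigma\sqrt2\,dW$, started from $\pi^{n-1}$ at time $\beta_{n-1}$. By the Fokker–Planck equation, its marginals are $\pi^\beta$. Its time reversal has drift $\sigma^2\nabla\log\pi-b^*$ (Haussmann & Pardoux, 1986). Let $\mathbb M^n$ be its law on the grid $s_0,\dots,s_K$. This is a bridge.

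Put $\phi=d\mathbb M^n/d\mathbb P^{n-1}$ and $\phi'=d\mathbb M^n/d\mathbb Q^n$. For $\Gamma^n=\mathbb M^n\otimes\mathbb M^n$,
$$1+\rho_n=\mathbb P^{n-1}[\phi^2]\,\mathbb Q^n[\phi'^2]+(\mathbb P^{n-1}\otimes\mathbb Q^n)\big[\phi(\omega)^2\phi'(\omega')^2(1/\alpha^n-1)\big].\tag{13}$$

Interpolate the forward scheme in continuous time with its drift frozen on each step. By Girsanov's theorem, $\phi$ is the conditional expectation of $Z_{\beta_n}$ given the grid, where $Z_s=\exp(\int_{\beta_{n-1}}^s\theta\cdot dW-\frac12\int_{\beta_{n-1}}^s|\theta|^2)$. The process $\theta$ is bounded, and
$$\theta_s=\frac{(b^*-b)(\beta_{n-1},x_0)}{\sigma\sqrt2}+O\Big(\delta_n+\sup_{s'}|X_{s'}-x_0|\Big).$$
Hence $Z_s$ and $\phi$ tend to $1$ in every $L^p$ with $p<\infty$, and
$$\mathbb P^{n-1}[\phi^2]\le1+\int_{\beta_{n-1}}^{\beta_n}\mathbb E\big[Z_s^2|\theta_s|^2\big]ds=1+\frac{\delta_n}{2\sigma^2}\,\pi^{\beta_n}\big[|b-b^*|^2\big]+o(\delta_n).$$
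The same holds for $\phi'$ by time reversal.

The two estimates of Lemma 3 give $1/\alpha^n-1=\delta_n(G(y,\xi')-G(x,\xi))_++o(\delta_n)$ in $L^2$. So the last term of (13) is $\delta_n\pi^{\beta_n}[\lambda]+o(\delta_n)$. Summing over $n$ gives $\rho\le\Lambda+\mathcal E+o(1)$, and Theorem 1 applies. ∎

*Proof of Corollary 1(c).* A current of zero energy has $m=0$, $\nabla j=0$ and mass zero, so it vanishes. The minimiser in Theorem 3 is therefore unique.

If $b$ is exact, then $(1,0)$ is a current of energy $2+2\Lambda$. If it is the minimiser, then $J=\bar q$ and $\nabla V=0$. By (11), $\lambda=\partial_\beta V/\bar q$ is then constant in $x$. ∎

*Proof of Corollary 2.* Let $\mathbb M^n$ be the common path law obtained with $b^*$, which is a bridge. Its density with respect to either accelerator is a Girsanov exponential $Z$ with $|\theta|=|b-b^*|/(\sigma\sqrt2)$. Thus $\mathbb E Z^2\le\exp(\int\sup_x|\theta|^2)\le e^{1/2}$. By (2), $\rho_n\le2e-1<9/2$. Apply Theorems 1 and 2. ∎

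*Proof of Corollary 3.* Take $j=p/\pi$ and $m=\sigma^2\nabla j$. Then $\pi(jb+m)=\sigma^2\nabla p$, so $(j,m)$ is a current of mass $1$. We have $j_1=1$, $\pi^0[j_0^2]\le B$ and $\pi^\beta[\lambda j^2]\le B^2\pi^\beta[\lambda]$. The two remaining terms of the integrand sum to
$$2\sigma^2p^\beta\big[j\,|\nabla\log j|^2\big]\le2B\sigma^2p^\beta\big[|\nabla\log j|^2\big].$$
Apply Theorem 3. ∎

### B.6 Proof of Proposition 2

Let $|z|$ denote arc distance to $0$. Since $z^2/5\le a^2(1-\cos(z/a))\le z^2/2$, the law $\nu$ has Gaussian tails uniformly in $a\ge1$, and it converges to $\mathcal N(0,1)$.

**First row.** With $b=0$ we have $G_\beta=\partial_\beta\log\pi^\beta=a^2\sin(z/a)$, where $z=x-a\beta$. The identity flow has $\log w^n=\delta_nG_{\beta_n}+O(\delta_n^2)$, and hence the same barrier. Dominated convergence gives $\Lambda/a\to\frac12\mathbb E|Z-Z'|$ for independent standard Gaussians $Z,Z'$. Now use (1).

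**Second row.** Corollary 1(a) gives $1/\bar\tau\le a^2+O(a)$. Conversely, let $v$ be a Lipschitz function on the circle. Any current of mass $1$ satisfies, by (4),
$$1=\pi^0[j_0v]+\pi^1[j_1(1-v)]+\int_0^1\pi^\beta[m\,v']\,d\beta .$$
Cauchy–Schwarz and Theorem 3 then give
$$\bar\tau\le\pi^0[v^2]+\pi^1[(1-v)^2]+\|v'\|_\infty^2 .$$
For $a>4$, choose $v(x)=\min\{1,(|x|-\sqrt a)_+/(a-2\sqrt a)\}$. The first two terms are $O(e^{-ca})$, and the third is $(1+o(1))a^{-2}$.

**Third row.** The tail bound gives $1-\|\pi^0-\pi^1\|_{\mathrm{TV}}\le Ce^{-ca^2}$. Apply Proposition 1.

**Fourth row.** For $N=1$ we have $2\tau=1-r_1\le1-\|\mathrm{Law}(X_1)-\pi^1\|_{\mathrm{TV}}$, where $X$ is the forward diffusion. Lifted to $\mathbb R$, the lag $Z_\beta=X_\beta-a\beta$ solves
$$dZ=-a\big(1+\sin(Z/a)\big)\,d\beta+\sqrt2\,dW,\qquad Z_0\sim\nu.$$
Let $y'=-(1+\sin y)$ with $y(0)=0$, so that $y(1)\in(-1,0)$ does not depend on $a$. The drift of $Z$ is $1$-Lipschitz, so Grönwall's inequality gives
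$$|Z_1-ay(1)|\le e\big(|Z_0|+\sqrt2\sup_{\beta\le1}|W_\beta|\big).$$
The arc of half-width $a|y(1)|/2$ around the point $a$ therefore has probability at most $Ce^{-ca^2}$ under $\mathrm{Law}(X_1)$. Under $\pi^1$ it has probability at least $1-Ce^{-ca^2}$. ∎
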